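# Continuous versus discrete pseudo-convex gradient systems: Bounded steps and strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a pseudo-convex function on a real Hilbert space which attains its minimum and whose gradient is Lipschitz on bounded sets. We ask whether its gradient system and the backward Euler discretization, with steps $\lambda_n>0$ and $\sum\lambda_n=+\infty$, converge strongly for the same functions $\phi$. For bounded steps they do: strong convergence from every initial point holds for both systems or for neither, and summable perturbations do not affect it. For every unbounded sequence of steps, both implications fail in $\ell^2$. The main tool is a comparison of trajectories at equal values of $\phi$. It also shows that, if $\nabla\phi$ is $L$-Lipschitz and $\lambda_n\le\Lambda\le1/L$, then all unperturbed iterates lie within $3(\Lambda L)^{3/4}\operatorname{dist}(x_0,\operatorname{Argmin}\phi)$ of the continuous orbit of $x_0$, in every dimension.

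**Keywords:** Gradient system, pseudo-convex function, proximal point algorithm, asymptotic equivalence, strong convergence.

**MSC(2020):** Primary: 34D05; Secondary: 37C50, 90C26.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. A differentiable function $\phi:H\to\mathbb R$ is quasi-convex if its sublevel sets are convex, which amounts to
$$\phi(y)\le\phi(x)\ \Rightarrow\ \langle\nabla\phi(x),y-x\rangle\le0.$$
It is pseudo-convex if this implication holds with both inequalities strict. A pseudo-convex function is quasi-convex, and its critical points are minimizers. Our standing assumptions are that $\phi$ is quasi-convex, that $\nabla\phi$ is Lipschitz on bounded sets, and that $\phi$ attains its minimum, which we take to be $0$.

We study the system
$$-x'(t)=\nabla\phi(x(t))+f(t)\quad\text{a.e.},\qquad f\in L^1(0,+\infty;H),\tag{1.1}$$
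and its discretization
$$x_{n-1}-x_n=\lambda_n\nabla\phi(x_n)+f_n,\qquad\sum|f_n|<+\infty,\tag{1.2}$$
where $\lambda_n>0$ and $\sum\lambda_n=+\infty$. We call $\{x_n\}$ a *proximal sequence* if each $x_n$ is a global minimizer of $\phi+|\cdot-x_{n-1}|^2/(2\lambda_n)$. Since $\phi$ is weakly lower semicontinuous, such sequences exist for all steps and initial points. They solve (1.2) with $f_n\equiv0$.

Extending work of Goudou and Munier [4], Khatibzadeh and Mohebbi [7] proved weak convergence for both systems. They also obtained several criteria for strong convergence, each proved once for (1.1) and once for (1.2). One of them, evenness of $\phi$, is treated only without perturbations. This suggests asking whether the following properties are in fact the same.

- $(C_0)$ Every solution of (1.1) with $f\equiv0$ converges strongly.
- $(C)$ Every solution of (1.1), for every integrable $f$, converges strongly.
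- $(D_0)$ Every proximal sequence converges strongly.
- $(D)$ Every solution of (1.2), for all summable errors, converges strongly.

These properties can fail even for convex functions [2, 5]. For convex $\phi$ and bounded steps, their equivalence goes back to Miyadera and Kobayasi [9] and Güler [5]; see also [1] and [12, Section 8]. Those arguments compare two trajectories at the same time and use the monotonicity of $\nabla\phi$. The shadowing results of Orvieto and Lucchi [11] also compare at equal times, under assumptions such as strong convexity or hyperbolicity.

A one-dimensional example shows what is lost without convexity. For $\phi(x)=x^2/(1+x^2)$, the flow map that carries $a>1$ to $1$ has derivative $\phi'(1)/\phi'(a)=(1+a^2)^2/(4a)$ at $a$. Thus errors can be amplified by an arbitrarily large factor, although the solutions run along the same line.

We therefore compare trajectories at the same value of $\phi$. For two unperturbed continuous trajectories this is the contraction property of Moreau's sweeping process [10], a point of view developed for quasi-convex functions in [3, 8]. In Section 2 we adapt it to (1.1). In Section 3 we bound the discretization error, uniformly in time and dimension, and prove that the four properties are equivalent when $\phi$ is pseudo-convex and the steps are bounded (Theorem 3.4). In Section 4 we prove that, for every unbounded sequence of steps, neither of $(C_0)$ and $(D_0)$ implies the other among pseudo-convex functions on $\ell^2$ (Theorem 4.5). Hence boundedness of the steps is necessary and sufficient for the equivalence in this class.

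## 2. Continuous case

Given $p\in\operatorname{Argmin}\phi$ and $R>0$, we let $L>0$ be a Lipschitz constant of $\nabla\phi$ on the closed ball $\bar B_{2R}(p)$, and we put
$$\rho(x)=\sqrt{2\phi(x)/L}.$$
Part b) of the first lemma is the inscribed ball argument of [7, Theorem 2.3], with a radius depending on the level.

**Lemma 2.1.** *On $\bar B_R(p)$ the following hold:*

a) *$|\nabla\phi(x)|\le L\rho(x)$, and $\rho$ is $1$-Lipschitz;*

b) *$\rho(x)|\nabla\phi(x)|\le\langle\nabla\phi(x),x-p\rangle$.*

*Proof.* a) Since $|\nabla\phi(x)|\le LR$, the point $x-\nabla\phi(x)/L$ lies in $\bar B_{2R}(p)$. Therefore
$$0\le\phi(x-\nabla\phi(x)/L)\le\phi(x)-|\nabla\phi(x)|^2/(2L).$$
It follows that $\sqrt{\rho^2+\delta}$ has gradient of norm at most $1$ for each $\delta>0$. Let $\delta\to0$.

b) We have $\phi(y)\le\frac L2|y-p|^2$ on $\bar B_R(p)$, so $\rho(x)\le R$. If $\nabla\phi(x)\ne0$, the point $y=p+\rho(x)\nabla\phi(x)/|\nabla\phi(x)|$ satisfies $\phi(y)\le\phi(x)$. Now apply quasi-convexity. □

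The next lemma is essentially contained in [7].

**Lemma 2.2.** *If $x$ solves (1.1), then for every minimizer $p$ and all $s\le t$,*
$$|x(t)-p|\le|x(s)-p|+\int_s^t|f|.\tag{2.1}$$
*If $\phi$ is pseudo-convex, then $\liminf_{t\to+\infty}\phi(x(t))=0$.*

*Proof.* Quasi-convexity gives $\frac12\frac d{dt}|x-p|^2\le|f||x-p|$, and (2.1) follows. Choose $R$ so that the trajectory lies in $\bar B_R(p)$. By Lemma 2.1,
$$\rho(x)|\nabla\phi(x)|\le-\tfrac12\tfrac d{dt}|x-p|^2+R|f|.$$
If $\liminf\phi(x(t))>0$, then $\nabla\phi(x)$ and $x'$ are integrable. Hence $x(t)$ converges to a critical point at which $\phi$ is positive. Pseudo-convexity excludes this. □

**Definition 2.3.** A solution $z$ of $z'=-\nabla\phi(z)$ is a *minimizing orbit* if $\phi(z(0))>0$ and $\phi(z(t))\to0$. For $0<\ell\le\phi(z(0))$, we write $z[\ell]$ for the point of the orbit at which $\phi=\ell$.

For pseudo-convex $\phi$, every nonconstant solution of this equation is a minimizing orbit. By uniqueness of solutions, $\nabla\phi$ does not vanish along a minimizing orbit. Thus $z[\ell]$ is well defined and of class $C^1$, with derivative $\nabla\phi(z[\ell])/|\nabla\phi(z[\ell])|^2$. Quasi-convexity gives
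$$|z[\ell]-v|\le|z[\ell']-v|\qquad\text{if }\phi(v)\le\ell\le\ell'.\tag{2.2}$$
If $z(0)\in\bar B_R(p)$, integration of Lemma 2.1 b) along the orbit gives
$$2\rho(z[\ell])\,|z[\ell]-z[\ell']|\le|z[\ell']-p|^2-|z[\ell]-p|^2\qquad\text{if }\ell\le\ell'.\tag{2.3}$$

A perturbation may increase $\phi$. We therefore let the comparison point wait at the lowest level reached so far.

**Lemma 2.4.** *Let $z$ be a minimizing orbit and $0<\ell\le\phi(z(0))$. Suppose that $u$ solves (1.1) on $[a,b]$ and that $\phi(u)>0$ there. Put $m(t)=\min\{\ell,\min_{[a,t]}\phi\circ u\}$. Then*
$$|u(b)-z[m(b)]|\le|u(a)-z[\ell]|+\int_a^b|f|.$$

*Proof.* For $s<t$ we have $0\le m(s)-m(t)\le\int_s^t|(\phi\circ u)'|$. Hence $m$ and $v=z[m]$ are absolutely continuous. By (2.2), $|u(a)-v(a)|\le|u(a)-z[\ell]|$.

Since $\phi(v)\le\phi(u)$, we have $\langle\nabla\phi(u),u-v\rangle\ge0$. On the open set where $m<\phi(u)$, the function $m$ is locally constant, so $v'=0$. Elsewhere $\phi(u)=\phi(v)$, and almost everywhere on that set
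$$\langle v',u-v\rangle=\frac{m'}{|\nabla\phi(v)|^2}\langle\nabla\phi(v),u-v\rangle\ge0,$$
both factors being nonpositive. Thus $\frac12\frac d{dt}|u-v|^2\le|f||u-v|$ almost everywhere, which proves the lemma. □

**Theorem 2.5.** *If $\phi$ is pseudo-convex, then $(C_0)$ and $(C)$ are equivalent.*

*Proof.* Assume $(C_0)$ and let $x$ solve (1.1). If $\phi(x(T))=0$ for arbitrarily large $T$, then (2.1) with $p=x(T)$ shows that $x$ is Cauchy.

Otherwise take any large $T$, let $z$ be the minimizing orbit starting at $x(T)$, and put $m(t)=\min_{[T,t]}\phi\circ x$. Since $m$ is monotone and $z$ converges strongly, $z[m(t)]$ converges strongly. By Lemma 2.4,
$$\limsup_{s,t\to+\infty}|x(s)-x(t)|\le2\int_T^{+\infty}|f|.$$
Letting $T\to+\infty$ gives $(C)$. The converse is trivial. □

## 3. Discrete case with bounded steps

For a solution of (1.2) we write
$$y_n=x_{n-1}-f_n,\qquad d_n=y_n-x_n=\lambda_n\nabla\phi(x_n),\qquad F=\sum_{n\ge1}|f_n|.$$
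We fix a minimizer $p$ and a positive $R\ge|x_0-p|+F$, and take $L$ and $\rho$ as in Section 2.

**Lemma 3.1.** *For arbitrary steps, the sequence $\alpha_n=|x_n-p|+\sum_{k>n}|f_k|$ is nonincreasing, the points $x_n,y_n$ lie in $\bar B_R(p)$, and*
$$\sum_{n\ge1}\rho(x_n)|d_n|\le R^2/2.\tag{3.1}$$
*If $\phi$ is pseudo-convex, then $\liminf\phi(x_n)=0$.*

*Proof.* We have
$$0\le2\langle d_n,x_n-p\rangle\le|y_n-p|^2-|x_n-p|^2.$$
Hence $\alpha_n\le|y_n-p|+\sum_{k>n}|f_k|\le\alpha_{n-1}$, and the right side of the display is at most $\alpha_{n-1}^2-\alpha_n^2$. Lemma 2.1 b) now gives (3.1).

If $\liminf\phi(x_n)>0$, then $\sum\lambda_n|\nabla\phi(x_n)|<+\infty$, so $x_n$ converges. Since $\sum\lambda_n=+\infty$, the limit is a critical point at which $\phi$ is positive. This is impossible for pseudo-convex $\phi$. □

In the rest of this section $\lambda_n\le\Lambda$ for all $n$, and
$$\mu=\Lambda L,\qquad\kappa=\max\{\mu,\mu^2\}.$$
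The polygon through the iterates may have infinite length, so Lemma 2.4 alone does not control the error. Given $0<\varepsilon\le1$, we call the $n$th step *long* if $|d_n|>\varepsilon\rho(x_n)$, and *short* otherwise. The long steps have finite total length, and the short ones will be controlled by (2.3).

**Lemma 3.2.** *Let $\Sigma$ be the sum of $|d_n|$ over the long steps. Then, for every $r>0$,*
$$\Sigma\le\frac{3\kappa}\varepsilon\big(\rho(x_0)+F\big)\qquad\text{and}\qquad\Sigma\le\frac{R^2}{2r}+\frac{3\kappa}\varepsilon\big((1+\mu)r+F\big).$$

*Proof.* Suppose $d_n\ne0$ and put $s=\min\{\lambda_n,1/L\}$. The point $w=x_n+s\nabla\phi(x_n)$ lies on $[x_n,y_n]$, and
$$\phi(w)\ge\phi(x_n)+\tfrac s2|\nabla\phi(x_n)|^2>\phi(x_n).$$
By quasi-convexity, $\phi(y_n)\ge\phi(w)$. Consequently, for all $n$,
$$\rho(y_n)^2-\rho(x_n)^2\ge|d_n|^2/\kappa.$$
For a long step, $\rho(y_n)+\rho(x_n)\le2\rho(x_n)+|d_n|\le3|d_n|/\varepsilon$, and so
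$$|d_n|\le\frac{3\kappa}\varepsilon\big(\rho(y_n)-\rho(x_n)\big).$$
The differences $\rho(y_n)-\rho(x_n)$ are nonnegative for all $n$. Since $\rho(y_{n+1})\le\rho(x_n)+|f_{n+1}|$, they satisfy
$$\sum_{n\ge k}\big(\rho(y_n)-\rho(x_n)\big)\le\rho(y_k)+\sum_{n>k}|f_n|.$$
Taking $k=1$ gives the first bound.

For the second, let $k\ge1$ be the first index with $\rho(x_k)<r$. By (3.1), the earlier steps have total length at most $R^2/(2r)$; if there is no such index, this covers all steps. Finally, Lemma 2.1 a) gives $\rho(y_k)\le\rho(x_k)+|d_k|\le(1+\mu)r$. □

**Theorem 3.3.** *Let $\{x_n\}$ solve (1.2) with $\lambda_n\le\Lambda$ and $\phi(x_n)>0$ for all $n$. Suppose that the unperturbed orbit $z$ starting at $x_0$ is minimizing, as it is when $\phi$ is pseudo-convex. Put $z_n=z[\min_{k\le n}\phi(x_k)]$. Then, for $0<\varepsilon\le1$,*
$$\sup_n|x_n-z_n|\le F+\sqrt\varepsilon\,R+\frac{3\mu\kappa}{2\varepsilon}\big(\rho(x_0)+F\big).\tag{3.2}$$
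*If $\Lambda L\le1$, then also*
$$\sup_n|x_n-z_n|\le3(\Lambda L)^{3/4}R+3F.\tag{3.3}$$

*Proof.* Put $e_n=|x_n-z_n|$ and $b_n=|z_{n-1}-p|^2-|z_n-p|^2$. Then $e_0=0$, $b_n\ge0$ and $\sum b_n\le R^2$.

For any step, the curve $u(t)=y_n-t\nabla\phi(x_n)$, $0\le t\le\lambda_n$, solves (1.1) with perturbation $\nabla\phi(x_n)-\nabla\phi(u)$. The $L^1$ norm of this perturbation is at most $\mu|d_n|/2$. If $u(t)\ne x_n$, then $\langle\nabla\phi(x_n),u(t)-x_n\rangle>0$, so $\phi(u(t))>\phi(x_n)$. Thus the minimum of $\phi\circ u$ is $\phi(x_n)$, and Lemma 2.4 gives
$$e_n\le e_{n-1}+|f_n|+\tfrac\mu2|d_n|.\tag{3.4}$$

Now let the step be short. Either $z_n=z_{n-1}$ or $\phi(z_n)=\phi(x_n)$. In both cases (2.2) and (2.3) give
$$e_n\le|x_n-z_{n-1}|,\qquad2|d_n|\,|z_n-z_{n-1}|\le\varepsilon b_n.$$
Moreover $\langle d_n,z_n-x_n\rangle\le0$, because $\phi(z_n)\le\phi(x_n)$. Therefore
$$\begin{aligned}e_n^2&\le|y_n-z_{n-1}|^2+2\langle d_n,z_{n-1}-x_n\rangle-|d_n|^2\\&\le|y_n-z_{n-1}|^2+2\langle d_n,z_{n-1}-z_n\rangle\\&\le(e_{n-1}+|f_n|)^2+\varepsilon b_n.\end{aligned}\tag{3.5}$$

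Use (3.4) for long steps and (3.5) for short ones. Since $\sqrt{(A+\sqrt B)^2+C}\le A+\sqrt{B+C}$ for $A,B,C\ge0$, induction yields
$$e_n\le F+\tfrac\mu2\Sigma+\sqrt\varepsilon\,R.$$
The first bound of Lemma 3.2 proves (3.2). If $\mu\le1$, then $\kappa=\mu$. The second bound, with $\varepsilon=\mu^{3/2}$ and $r=\mu^{1/4}R/3$, gives
$$e_n\le\tfrac52F+\big(\tfrac34+1+1\big)\mu^{3/4}R,$$
which proves (3.3). □

**Theorem 3.4.** *If $\phi$ is pseudo-convex and $\{\lambda_n\}$ is bounded with $\sum\lambda_n=+\infty$, then $(C_0)$, $(C)$, $(D_0)$ and $(D)$ are equivalent.*

*Proof.* Clearly $(D)$ implies $(D_0)$. By Theorem 2.5, two implications remain.

1) $(C_0)\Rightarrow(D)$. Let $\{x_n\}$ solve (1.2). If $\phi(x_N)=0$ for infinitely many $N$, then Lemma 3.1 with $p=x_N$ shows that the sequence is Cauchy.

Otherwise apply (3.2) to the tail starting at a large index $N$. By Lemma 3.1, the same $R$ and $L$ serve for all tails. The comparison points converge strongly by $(C_0)$. Writing $F_N=\sum_{n>N}|f_n|$, we obtain
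$$\tfrac12\limsup_{n,k\to+\infty}|x_n-x_k|\le F_N+\sqrt\varepsilon\,R+\frac{3\mu\kappa}{2\varepsilon}\big(\rho(x_N)+F_N\big).$$
Let $N\to+\infty$ along a subsequence on which $\rho(x_N)\to0$, and then let $\varepsilon\to0$.

2) $(D_0)\Rightarrow(C_0)$. Let $z$ be a minimizing orbit and $R=|z(0)-p|$. Take a proximal sequence with $x_0=z(T)$. It contains no minimizer, since $\nabla\phi(x_n)=0$ would force $x_n=x_{n-1}=\dots=x_0$. It converges strongly to some $p_T$, which is a minimizer by Lemma 3.1. As $|z(t)-p_T|$ is nonincreasing, (3.2) gives
$$\tfrac12\limsup_{s,t\to+\infty}|z(s)-z(t)|\le\lim_{t\to+\infty}|z(t)-p_T|\le\sqrt\varepsilon\,R+\frac{3\mu\kappa}{2\varepsilon}\rho(z(T)).$$
Let $T\to+\infty$ and then $\varepsilon\to0$. □

*Remark 3.5.* Under the assumptions of Theorem 3.4, any sufficient condition for $(C_0)$ applies to both perturbed systems. For example, even functions satisfy $(C_0)$ by [7, Theorem 2.6]. So for pseudo-convex $\phi$ and bounded steps, the restrictions $f\equiv0$ and $f_n\equiv0$ in [7, Theorems 2.6 and 3.9] can be removed.

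*Remark 3.6.* Let $\phi$ be pseudo-convex with $L$-Lipschitz gradient, and let $\lambda_n\le\Lambda\le1/L$. Start both unperturbed systems at $x_0$. By (3.3), their weak limits differ by at most $3(\Lambda L)^{3/4}\operatorname{dist}(x_0,\operatorname{Argmin}\phi)$. We do not claim that the exponent $3/4$ is optimal.

## 4. Discrete case with unbounded steps

In this section $H=\ell^2$. We first construct nested cones for which omitting some projections destroys strong convergence. We then build a function whose flow follows all the projections, while its proximal sequence follows only the retained ones.

We write $P_K$ for the projection onto $K$, and $\operatorname{cone}(a,b)=\mathbb R_+a+\mathbb R_+b$. Projections onto closed convex cones are nonexpansive and positively homogeneous. Slow rotation into a new coordinate, used in the next lemma, is the device behind the examples of Baillon [2] and Hundal [6].

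**Lemma 4.1.** *Let $a,b$ be unit vectors at angle $\omega\in(0,\pi/2]$. Let $e$ be a unit vector orthogonal to both, and $V$ a closed subspace orthogonal to $a,b,e$. For each $M\ge1$ there are closed convex cones*
$$\operatorname{cone}(a,b)+\mathbb R_+e+V\supset K^1\supset\dots\supset K^M=\operatorname{cone}(a,e)+V$$
*such that $U=P_{K^M}\cdots P_{K^1}$ satisfies*
$$Ua=a,\qquad|Ub-(\cos\omega\,a+\sin\omega\,e)|\le\eta_M:=1-\cos^M\frac\pi{2M}.$$
*On the other hand, $P_{K^M}y=\langle y,a\rangle a$ for $y\in\operatorname{cone}(a,b)$.*

*Proof.* Write $b=\cos\omega\,a+\sin\omega\,v$ with $v$ a unit vector orthogonal to $a$, and put $\theta_k=k\pi/(2M)$. Let $K^k$ be the intersection of $\operatorname{cone}(a,b)+\mathbb R_+e+V$ with the half-space
$$\{y:\ \langle y,e\rangle\cos\theta_k\ge\langle y,v\rangle\sin\theta_k\}.$$
These cones decrease and contain $a$, and $K^M$ is as stated. Put
$$b^k=\cos\omega\,a+\sin\omega\,\cos^k\Big(\frac\pi{2M}\Big)(\cos\theta_k\,v+\sin\theta_k\,e).$$
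The projection of $b^{k-1}$ onto the $k$th half-space is $b^k$. This point lies in $K^k$, so $P_{K^k}b^{k-1}=b^k$ and $Ub=b^M$. The last assertion follows by orthogonality. □

We call this list of cones the *turn of $b$ about $a$ into $e$*. Note that $\eta_M\to0$ as $M\to+\infty$.

**Lemma 4.2.** *There are closed convex cones $K_1\supset K_2\supset\cdots$ with intersection $\{0\}$, indices $i_1<i_2<\cdots$, and a unit vector $g$ such that, with $P_i=P_{K_i}$:*

a) *$P_i\cdots P_2P_1x\to0$ for every $x\in H$;*

b) *$|P_{i_j}\cdots P_{i_2}P_{i_1}g|\ge3/4$ for every $j$.*

*Proof.* We use the standard basis vectors in order. A *new* vector is the first unused one, and $V$ always denotes the closed span of those still unused. We construct the cones in blocks and mark some of them as omitted. The retained cones will be the $K_{i_j}$.

A block starts from a cone $\mathbb R_+b_0+V$, where $b_0$ is the last basis vector used. Fix integers $N,M$, put $\omega_k=k\pi/(2N)$, and take a new vector $u_0$. For $k=1,\dots,N$, the current cone contains $\operatorname{cone}(b_{k-1},u_{k-1})+V$, where $b_{k-1},u_{k-1}$ are orthonormal. Put
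$$a_k=\cos\omega_k\,b_{k-1}+\sin\omega_k\,u_{k-1},$$
and append two turns of $M$ cones each.

1. Turn $b_{k-1}$ about $a_k$ into a new vector $e_k$. Retain only the last cone. Put $b_k=\cos\omega_k\,a_k+\sin\omega_k\,e_k$.
2. Turn $a_k$ about $b_k$ into a new vector $u_k$. Retain all the cones.

End the block with the retained cone $\mathbb R_+u_N+V$. By Lemma 4.1, all these cones are nested.

Let $A$ be the product of all projections in the block. The two turns with index $k$ send $b_{k-1}$ to within $\eta_M$ of $b_k$. The last projection sends $b_N$ to $0$. Hence
$$|Ab_0|\le N\eta_M.$$

Let $B$ be the product of the retained projections, and put $c_k=\cos\omega_k\,b_k+\sin\omega_k\,u_k$. Then $c_0=b_0$ and $c_N=u_N$. The vector $c_{k-1}$ lies in $\operatorname{cone}(a_k,b_{k-1})$, at angle $\pi/(2N)$ from $a_k$. The retained projection of the first turn therefore sends it to $\cos(\pi/(2N))\,a_k$. The second turn sends $a_k$ to within $\eta_M$ of $c_k$. Hence
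$$|Bb_0-u_N|\le\eta_N+N\eta_M.$$

Let $g=g_1$ be the first basis vector and $K_1=\mathbb R_+g_1+V$. Concatenate blocks, the $j$th having $b_0=g_j$ and $u_N=g_{j+1}$. In that block choose first $N$ and then $M$ so that both bounds are at most $2^{-j-2}$. The intersection of the cones is $\{0\}$, because the $j$th block ends in the closed span of the basis vectors from $g_{j+1}$ on. Summing the errors proves b), since projections onto cones do not increase norms.

For a), let $E_j$ be the span of the basis vectors up to and including $g_j$. Every cone preceding the $j$th block is the sum of $E_j^\perp$ and a cone in $E_j$. The corresponding projections preserve $E_j$, so their product maps $E_j$ into $\mathbb R_+g_j$. After the $j$th block, the image of $x\in E_j$ thus has norm at most $2^{-j-2}|x|$. This proves a) for finitely supported $x$. Density and nonexpansiveness give the general case. □

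Now let $H=K_0\supset K_1\supset\cdots$ be any closed convex cones with intersection $\{0\}$, and write $P_i=P_{K_i}$. Put
$$\delta_i=2^{-i-3},\qquad\beta_1=\tfrac12,\qquad\beta_{i+1}=\tfrac12\delta_i^4\beta_i,\qquad T_i=\frac1{\delta_i^2\beta_i},$$
and define
$$\psi(x)=\Big(\sum_{i\ge1}\beta_i\operatorname{dist}(x,K_i)^2\Big)^{1/2},\qquad\phi_0=\tfrac12\psi^2.\tag{4.1}$$
Since $\sum\beta_i\le1$, the function $\psi$ is convex, positively homogeneous and $1$-Lipschitz. It vanishes only at $0$. The function $\phi_0$ is convex, its gradient $\sum\beta_i(I-P_i)$ is $1$-Lipschitz, and $|\nabla\phi_0|\le\psi$. Denote its flow by $S(t)$ and put $J_i=(I+T_i\nabla\phi_0)^{-1}$. These maps are nonexpansive and fix $0$.

**Lemma 4.3.** *We have $|S(T_i)y-P_iy|\le2\delta_i|y|$ for $y\in K_{i-1}$, and $|J_iy-P_iy|\le2\delta_i|y|$ for all $y\in H$. Consequently,*
$$|S(T_1+\dots+T_i)x-P_i\cdots P_1x|\le|x|/4\qquad\text{for all }x\in H.\tag{4.2}$$

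*Proof.* Put $\sigma_i=\sum_{k>i}\beta_k$, so that $T_i\sigma_i\le\delta_i^2$. For $y\in K_{i-1}$, the curve $w(t)=P_iy+e^{-\beta_it}(y-P_iy)$ stays in $K_{i-1}$, and it satisfies $P_iw=P_iy$ and $|w|\le|y|$. Hence $|w'+\nabla\phi_0(w)|\le\sigma_i|y|$. Monotonicity of $\nabla\phi_0$ gives
$$|S(T_i)y-P_iy|\le(T_i\sigma_i+e^{-\beta_iT_i})|y|\le2\delta_i|y|.$$
Since $\sum2\delta_i=1/4$, (4.2) follows.

For any $y$, the point $J_iy$ minimizes the $1$-strongly convex function $G=T_i\phi_0+\frac12|\cdot-y|^2$. Put $D=\operatorname{dist}(y,K_i)\le|y|$. Then $2G(P_iy)\le T_i\sigma_i|y|^2+D^2$. For every $x$ we have $\operatorname{dist}(x,K_i)+|x-y|\ge D$, so
$$2G(x)\ge T_i\beta_i\operatorname{dist}(x,K_i)^2+|x-y|^2\ge\frac{T_i\beta_i}{1+T_i\beta_i}D^2.$$
Therefore $|J_iy-P_iy|^2\le2G(P_iy)-2G(J_iy)\le2\delta_i^2|y|^2$. □

We next change the values of $\phi_0$ and keep its sublevel sets. Let $q:[0,+\infty)\to[0,1]$ be $1$-Lipschitz and constant on $[1,+\infty)$. Put
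$$\Theta(r)=\int_0^rs\,q(s)\,ds,\qquad\phi=\Theta\circ\psi.\tag{4.3}$$
Then $\phi$ is quasi-convex and $\nabla\phi=q(\psi)\nabla\phi_0$. This gradient is $2$-Lipschitz. Indeed, if $\psi(x)\le\psi(y)$, then
$$|\nabla\phi(x)-\nabla\phi(y)|\le|x-y|+\psi(x)\,|q(\psi(x))-q(\psi(y))|,$$
and the last term vanishes when $\psi(x)\ge1$. The unperturbed solutions of (1.1) are
$$x(t)=S(\tau(t))x_0,\qquad\tau'=q\big(\psi(S(\tau)x_0)\big),\quad\tau(0)=0.\tag{4.4}$$
If $q>0$ on $(0,+\infty)$, then $\phi$ is pseudo-convex and $\operatorname{Argmin}\phi=\{0\}$.

Let $\Pi_r$ be the projection onto $\{\psi\le r\}$. By homogeneity, $\Pi_sx=\frac sr\Pi_r(\frac rsx)$. For $0<r\le s$ it follows that
$$|\Pi_sx-\Pi_rx|\le2\Big(1-\frac rs\Big)|x|\le2|x|\log\frac sr.\tag{4.5}$$

The following lemma is where unboundedness of the steps enters. It makes proximal sequences follow any prescribed chain of these projections.

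**Lemma 4.4.** *Let $\{\lambda_n\}$ be unbounded, and let $1\ge r_0>r_1>\cdots$ tend to $0$. There are a function $\phi$ of the form (4.3), with $q>0$ on $(0,+\infty)$, and integers $0=N_0<N_1<\cdots$ such that every proximal sequence of $\phi$ satisfies*
$$|x_{N_j}-\Pi_{r_j}x_{N_{j-1}}|\le2^{-j-2}|x_0|\tag{4.6}$$
*for all large $j$. If $|x_0|\le1$ and $\psi(x_0)=r_0$, then (4.6) holds for all $j\ge1$.*

*Proof.* Choose $0<\gamma_j\le2^{-j-6}$ so that the intervals $W_j=[r_j^-,r_j^+]$, where $r_j^\pm=r_je^{\pm\gamma_j}$, are pairwise disjoint for $j\ge0$. Put $h_1=(r_1^+-r_1)/2$. Given $h_j$, use unboundedness to choose $N_j>N_{j-1}$ with
$$\lambda_{N_j}\,r_jh_j(r_j^+-r_j)>j.\tag{4.7}$$
Then choose $0<h_{j+1}\le\min\{h_j,(r_{j+1}^+-r_{j+1})/2\}$ with
$$h_{j+1}\sum_{n\le N_j}\lambda_n\le\min\{r_{j-1}-r_{j-1}^-,\ r_j-r_j^-\}.\tag{4.8}$$

For $j\ge1$, let $q=h_{j+1}$ on $[r_j^+,r_{j-1}]$, let $q=h_j$ at the midpoint of $[r_j,r_j^+]$, and let $q$ be affine on each half of that interval. Put $q=h_2$ on $[r_0,+\infty)$ and $q(0)=0$. This function is admissible in (4.3) and positive on $(0,+\infty)$. It satisfies $q\le h_{j+1}$ on $[0,r_j]$, and
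$$\Theta(r_j^+)\ge\tfrac12r_jh_j(r_j^+-r_j).$$

Let $\{x_n\}$ be a proximal sequence. We may assume $x_0\ne0$. The levels $s_n=\psi(x_n)$ are then positive and nonincreasing. Since $x_{n-1}-x_n=\lambda_nq(s_n)\nabla\phi_0(x_n)$, we have $x_n=\Pi_{s_n}x_{n-1}$ and $|x_n|\le|x_0|$. Also
$$s_{n-1}-s_n\le\lambda_nq(s_n)\qquad\text{if }s_n\le1.\tag{4.9}$$

Suppose that $j\ge\max\{1,|x_0|^2\}$ and $r_j\le s_0$. Comparing $x_{N_j}$ with $0$ in the proximal problem and using (4.7), we get
$$\Theta(s_{N_j})\le\frac{|x_0|^2}{2\lambda_{N_j}}<\Theta(r_j^+).$$
By (4.8) and (4.9), the steps up to $N_j$ that end below the level $r_j$ lower the level by at most $r_j-r_j^-$ in total. Hence $s_{N_j}\in W_j$.

It follows that
$$s_0\ge r_{j-1},\qquad s_{N_{j-1}}\in W_{j-1},\qquad s_{N_j}\in W_j$$
for all large $j$, and for all $j\ge1$ in the special case of the statement. Fix such a $j$. Let $k\in(N_{j-1},N_j]$ be the first index with $s_k\le r_j^+$. Every step before $k$ that ends below $r_{j-1}$ ends where $q=h_{j+1}$. Thus (4.8) and (4.9) give $s_{k-1}\ge r_{j-1}^-$. In other words, the level passes from $W_{j-1}$ to $W_j$ in a single step.

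By (4.5), $|x_n-x_{n-1}|\le2|x_0|\log(s_{n-1}/s_n)$. Summing within each of the two intervals, and applying (4.5) to the $k$th step, we obtain
$$|x_{k-1}-x_{N_{j-1}}|\le4\gamma_{j-1}|x_0|,\qquad|x_k-\Pi_{r_j}x_{k-1}|\le2\gamma_j|x_0|,\qquad|x_{N_j}-x_k|\le4\gamma_j|x_0|.$$
Since $4\gamma_{j-1}+6\gamma_j\le2^{-j-2}$, (4.6) follows. □

**Theorem 4.5.** *Let $\{\lambda_n\}$ be any unbounded sequence of positive numbers. Each of the following occurs for some pseudo-convex function on $\ell^2$ with $2$-Lipschitz gradient and $\operatorname{Argmin}\phi=\{0\}$.*

a) *Every solution of (1.1), for every integrable $f$, converges strongly, but some proximal sequence does not.*

b) *Every proximal sequence converges strongly, but some solution of (1.1) with $f\equiv0$ does not.*

*Proof.* By Lemmas 2.2 and 3.1, the only possible strong limit of a trajectory of such a function is $0$.

a) Define $\psi$ by (4.1), using the cones of Lemma 4.2. Put $\nu(x)=\lim_{t\to+\infty}|S(t)x|$. By (4.2) and Lemma 4.2 a), $\nu(x)\le|x|/4$. Hence
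$$\nu(x)=\nu(S(t)x)\le|S(t)x|/4\to\nu(x)/4,$$
so $\nu(x)=0$ for every $x$. By (4.4), every function of the form (4.3) satisfies $(C_0)$.

Put $v_0=g$ and $v_j=J_{i_j}v_{j-1}$. Lemmas 4.2 b) and 4.3 give $|v_j|\ge1/2$. In particular $\nabla\phi_0(v_j)\ne0$. Thus the levels $r_j=\psi(v_j)\le1$ decrease strictly, and $v_j=\Pi_{r_j}v_{j-1}$. They tend to $0$ because $\phi_0(v_j)\le1/(2T_{i_j})$.

Take $\phi$ from Lemma 4.4 for these levels. It satisfies $(C)$ by Theorem 2.5. For a proximal sequence starting at $g$, summing (4.6) gives $|x_{N_j}-v_j|\le1/4$. Hence $|x_{N_j}|\ge1/4$ for all $j$.

b) Define $\psi$ by (4.1), using only the retained cones $K_{i_1}\supset K_{i_2}\supset\cdots$. By (4.2) and Lemma 4.2 b), $|S(t)g|\ge1/2$ for all $t$. By (4.4), $(C_0)$ fails for every function (4.3) with $q>0$ on $(0,+\infty)$.

The closed convex sets $\{\psi\le r\}$ decrease to $\{0\}$, so $\Pi_rx\to0$ strongly as $r\downarrow0$, for each $x$. Let $\{w_i\}$ be dense in $H$. Put $r_0=1$ and choose $0<r_j<r_{j-1}/2$ successively so that
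$$|\Pi_{r_j}\cdots\Pi_{r_k}w_i|\le1/j\qquad\text{for }1\le i,k\le j.$$
By density, $\Pi_{r_j}\cdots\Pi_{r_k}x\to0$ as $j\to+\infty$, for all $k\ge1$ and all $x$.

Take $\phi$ from Lemma 4.4 for these levels. For any proximal sequence and any large $k$, summing (4.6) over $j>k$ gives $\limsup_j|x_{N_j}|\le2^{-k-2}|x_0|$. Since $|x_n|$ is nonincreasing, $x_n\to0$. □

*Remark 4.6.* The function $\phi_0$ in the proof of a) is convex, and $\{v_j\}$ is its proximal sequence for the particular steps $T_{i_j}$. So some restriction on the steps is needed even in the convex case, although the equivalence is sometimes quoted without one, as in [1, Example 5].

*Remark 4.7.* Pseudo-convexity cannot be replaced by quasi-convexity in Theorems 2.5 and 3.4. Take $\psi$ from the proof of b), and let $q(r)$ be the distance from $\min\{r,1\}$ to $\{1,\frac12,\frac13,\dots\}$. Every $\tau$ in (4.4) is then bounded, so $(C_0)$ holds.

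On the other hand, $Q(\tau)=q(\psi(S(\tau)g))$ has isolated zeros. Choose a smooth $\chi:[0,+\infty)\to[0,1]$ which is positive at these zeros and whose support has finite measure. Solve $\tau'=Q(\tau)+\chi(\tau)$ with $\tau(0)=0$. Then $\tau\to+\infty$, and $x=S(\tau)g$ solves (1.1) with $f=\chi(\tau)\nabla\phi_0(x)$, where
$$\int_0^{+\infty}|f|\,dt\le\int_0^{+\infty}\frac{\chi}{Q+\chi}\,d\tau<+\infty.$$
Since $\psi(x(t))\to0$ and $|x(t)|\ge1/2$, property $(C)$ fails.

## References

[1] F. Alvarez and J. Peypouquet, Asymptotic almost-equivalence of abstract evolution systems, arXiv:0904.2157.

[2] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.* **28** (1978) 369–376.

[3] A. Daniilidis and D. Salas, Steepest geometric descent for regularized quasiconvex functions, arXiv:2310.01364.

[4] X. Goudou and J. Munier, The gradient and heavy ball with friction dynamical systems: the quasiconvex case, *Math. Program. Ser. B* **116** (2009) 173–191.

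[5] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* **29** (1991) 403–419.

[6] H.S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* **57** (2004) 35–61.

[7] H. Khatibzadeh and V. Mohebbi, Non-homogeneous continuous and discrete gradient systems: The quasi-convex case, *Bull. Iranian Math. Soc.* **43** (2017) 2099–2110.

[8] M. Longinetti, P. Manselli and A. Venturi, On steepest descent curves for quasi convex families in $\mathbb R^n$, arXiv:1303.3721.

[9] I. Miyadera and K. Kobayasi, On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces, *Nonlinear Anal.* **6** (1982) 349–365.

[10] J.J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations* **26** (1977) 347–374.

[11] A. Orvieto and A. Lucchi, Shadowing properties of optimization algorithms, arXiv:1911.05206.

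[12] J. Peypouquet and S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, *J. Convex Anal.* **17** (2010) 1113–1163.
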